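# Duality in multistage convex control, one multiplier at a time

Claude

*Autonomous unpublished manuscript*

Rockafellar's duality theorem for finite-dimensional multistage problems with affine dynamics and proper, lower semicontinuous, convex costs is given a short proof under its original relative interior qualifications. The multipliers are chosen one coordinate at a time, each by comparing two families of slopes. The same lemma yields the conjugacy formula needed to exchange the primal and dual problems, so no separation theorem, value function or calculus of relative interiors is required. The minimaximum principle follows by writing the duality gap as a sum of nonnegative terms.

**Keywords:** discrete-time optimal control, multistage convex programming, strong duality, Lagrange multipliers, minimaximum principle.

## 1. The Control Model and Its Dual

Rockafellar [1] paired a convex control problem in discrete time with a dual problem whose dynamics run backward. His main results say that a constraint qualification on either problem closes the duality gap and gives a solution of the other, and that optimal pairs without a gap are characterized by a saddle point condition at each stage. We prove both in full, as Theorems 3.2 and 4.1. Beyond the definitions, the argument uses only the least upper bound property and the fact that a proper lower semicontinuous function is bounded below on a ball.

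The proof in [1] forms a perturbed optimal value function, computes the relative interior of its domain, and appeals to conjugate duality theory. The related Bolza problems in [4] are also treated through a value function. A shorter derivation is available from Fenchel's duality theorem [2, §31], but the difficulty then lies in that theorem. Its usual proofs either separate two convex sets properly and exclude a vertical hyperplane, or construct a subgradient of the value function from its directional derivatives [3, Ch. 3]. Our simplification is to work on slices of the original domain. The only consequence of the qualification that we need is that a constraint residual can be reversed in direction. This property passes to each slice at once, so induction reduces the theorem to one convexity inequality on a segment.

The ingredients have clear antecedents. The comparison of slopes is Helly's step in the Hahn–Banach theorem [5, §1.1]. Induction on constraints appears in Bartl's proof of the Farkas lemma [6]. The closest work in spirit is that of Basu, Martin and Ryan [7], who obtain convex duality without separation through a theory of Fourier–Motzkin elimination for semi-infinite programs; see Remark 2.2. Simons [8], [9] derives multiplier and conjugacy theorems from a version of the Hahn–Banach theorem, and Lemma 2.3 follows that approach, using a familiar Lipschitz penalty. The summation identity (2.5) is from [1] and is proved again below. What we offer is the resulting short proof, not a new duality theorem.

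The index $\tau$ runs over $1,\dots,N$, and $i$ runs over $1,\dots,N,e$, where $e$ labels the endpoint data. Primal and dual controls are written $u=(u_i)$ and $v=(v_i)$, with $u_i\in R^{k_i}$ and $v_i\in R^{l_i}$. In particular, they include the endpoint components. They generate states by

$$x_0=B_eu_e+b_e,\qquad x_\tau=A_\tau x_{\tau-1}+B_\tau u_\tau+b_\tau, \tag{1.1}$$

$$y_{N+1}=C_e^*v_e+c_e,\qquad y_\tau=A_\tau^*y_{\tau+1}+C_\tau^*v_\tau+c_\tau. \tag{1.2}$$

An asterisk denotes the transpose, and state dimensions may vary with the stage. The states enter the problems only through the affine maps $\sigma=(\sigma_i)$, $\rho=(\rho_i)$, $\gamma$, $\beta$ defined by

$$\sigma_\tau(u)=C_\tau x_{\tau-1},\qquad \sigma_e(u)=C_ex_N,\qquad \gamma(u)=\sum_\tau c_\tau\cdot x_{\tau-1}+c_e\cdot x_N,$$

$$\rho_\tau(v)=B_\tau^*y_{\tau+1},\qquad \rho_e(v)=B_e^*y_1,\qquad \beta(v)=\sum_\tau b_\tau\cdot y_{\tau+1}+b_e\cdot y_1.$$

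Throughout, each cost $f_i:R^{l_i}\times R^{k_i}\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. Put

$$J_i(u_i,v_i)=\inf_{s_i}\{f_i(s_i,u_i)+s_i\cdot v_i\},\qquad g_i(r_i,v_i)=\inf_{u_i}\{J_i(u_i,v_i)-r_i\cdot u_i\}. \tag{1.3}$$

Since $g_i$ is the infimum of a nonempty family of affine functions, it is concave and nowhere $+\infty$. The sets $F_i=\{f_i<\infty\}$ and $G_i=\{g_i>-\infty\}$ are convex.

Let $f$, $J$, $g$ be the sums over $i$ of $f_i$, $J_i$, $g_i$, with the convention $\infty-\infty=\infty$ in $J$, as in [1]. Then $f$ is proper, lower semicontinuous and convex. Infima over independent variables add under this convention, so (1.3) also holds with the subscripts removed. The two problems are

$(\mathscr P)$  minimize $\mathscr F(u)=f(\sigma(u),u)-\gamma(u)$ over all $u$,

$(\mathscr D)$  maximize $\mathscr G(v)=g(\rho(v),v)-\beta(v)$ over all $v$,

and their Lagrangian is

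$$\mathscr J(u,v)=J(u,v)-\sigma(u)\cdot v-\gamma(u). \tag{1.4}$$

These are the objects of [1], with evident misprints in symbols and subscripts corrected here and in the statements below.

## 2. Multipliers and the Minimax Representation

All the existence assertions of the paper come from the following lemma.

**LEMMA 2.1.** *Let $Z\subset R^n$ be convex, $\varphi:Z\to R$ convex, and $h=(h_1,\dots,h_m):R^n\to R^m$ affine. Assume that*

$$\text{for each } z\in Z \text{ there are } z'\in Z \text{ and } t>0 \text{ with } h(z')=-t\,h(z). \tag{2.1}$$

*If $\alpha\in R$ and $\varphi\ge\alpha$ on $\{z\in Z\mid h(z)=0\}$, then there is $\lambda\in R^m$ such that $\varphi+\lambda\cdot h\ge\alpha$ on $Z$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. The slice $Z'=\{z\in Z\mid h_m(z)=0\}$ inherits (2.1), because $h_m(z)=0$ forces $h_m(z')=0$. Hence there are $\lambda_1,\dots,\lambda_{m-1}$ such that the convex function

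$$\psi=\varphi-\alpha+\sum_{j<m}\lambda_jh_j$$

is nonnegative on $Z'$. If $Z'=Z$, take $\lambda_m=0$.

Otherwise $h_m$ takes both signs on $Z$, by (2.1). Let $a,b\in Z$ be any points with $h_m(a)=p>0$ and $h_m(b)=-q<0$. Then $(qa+pb)/(p+q)\in Z'$, so convexity gives $q\psi(a)+p\psi(b)\ge0$, that is,

$$-\frac{\psi(a)}{h_m(a)}\le-\frac{\psi(b)}{h_m(b)}. \tag{2.2}$$

Choose a real number $\lambda_m$ between the supremum of the left side and the infimum of the right side. Then $\psi+\lambda_mh_m\ge0$ where $h_m>0$ and where $h_m<0$, as well as on $Z'$. ∎

**REMARK 2.2.** The conclusion is a system of linear inequalities in $\lambda$, one for each $z\in Z$. Fourier–Motzkin elimination of $\lambda_m$, as in [7], would create a new inequality for each pair $a,b$. By convexity, each of these is already implied by an inequality indexed by $Z'$. Elimination therefore amounts to restricting the domain, and no derived systems have to be analyzed.

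The next fact is the substance of the Fenchel–Moreau theorem. It could be quoted, but it follows quickly from Lemma 2.1.

**LEMMA 2.3.** *Let $f$ be any proper, lower semicontinuous, convex function on $R^n$. If $z_0\in R^n$ and $\alpha<f(z_0)$ is real, there is $\lambda\in R^n$ such that $f(z)\ge\alpha+\lambda\cdot(z-z_0)$ for all $z$.*

*Proof.* Take an open ball $W$ centered at $z_0$ that meets $\operatorname{dom}f=\{f<\infty\}$. By lower semicontinuity, $f$ is bounded below on $W$ and exceeds $\alpha$ near $z_0$. Thus, for some $\kappa>0$, we have $f(w)+\kappa|w-z_0|\ge\alpha$ on $W$. Apply Lemma 2.1 with

$$Z=\operatorname{dom}f\times W,\qquad \varphi(z,w)=f(z)+\kappa|w-z_0|,\qquad h(z,w)=w-z.$$

Condition (2.1) holds because $h(Z)$ is open and contains $0$. Set $w=z_0$ in the conclusion. ∎

**COROLLARY 2.4.** *For the functions $f,J,g$ of Section 1, and likewise for each triple $f_i,J_i,g_i$,*

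$$f(s,u)=\sup_v\{J(u,v)-s\cdot v\}=\sup_{r,v}\{g(r,v)+r\cdot u-s\cdot v\}. \tag{2.3}$$

*Proof.* By (1.3),

$$f(s,u)\ge J(u,v)-s\cdot v\ge g(r,v)+r\cdot u-s\cdot v. \tag{2.4}$$

For real $\alpha<f(s,u)$, Lemma 2.3 supplies a vector $(-v,r)$ such that

$$f(s',u')\ge\alpha-v\cdot(s'-s)+r\cdot(u'-u)\quad\text{for all } s',u'.$$

For this vector, the last expression in (2.4) is at least $\alpha$. ∎

**PROPOSITION 2.5.** *For all $u$ and $v$,*

$$\sigma(u)\cdot v+\gamma(u)=\rho(v)\cdot u+\beta(v). \tag{2.5}$$

*Moreover,*

$$\mathscr G(v)=\inf_u\mathscr J(u,v)=\inf_{s,u}\{f(s,u)-\gamma(u)+v\cdot(s-\sigma(u))\}, \tag{2.6}$$

$$\mathscr F(u)=\sup_v\mathscr J(u,v)=\sup_{r,v}\{g(r,v)-\beta(v)+u\cdot(r-\rho(v))\}. \tag{2.7}$$

*In particular, $\mathscr G(v)\le\mathscr F(u)$ for all $u$ and $v$.*

*Proof.* The dynamics give

$$x_\tau\cdot y_{\tau+1}-x_{\tau-1}\cdot y_\tau=y_{\tau+1}\cdot(B_\tau u_\tau+b_\tau)-x_{\tau-1}\cdot(C_\tau^*v_\tau+c_\tau).$$

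Summing over $\tau$ and substituting for $x_0$ and $y_{N+1}$ in the two boundary terms, we get (2.5).

Hence $\mathscr J(u,v)=J(u,v)-\rho(v)\cdot u-\beta(v)$, whose infimum over $u$ is $\mathscr G(v)$ by (1.3). Inserting the definition of $J$ in (1.4) gives the other equality in (2.6). For (2.7), put $s=\sigma(u)$ in (2.3), subtract $\gamma(u)$, and use (2.5) in the last expression. ∎

## 3. Equality of the Optimal Values

We write $\min$ or $\max$ when an extremum is attained, allowing an infinite value.

**DEFINITION 3.1.** The *primal constraint qualification* requires a control $u^0$ with $(\sigma_i(u^0),u_i^0)\in\operatorname{ri}F_i$ for every $i$. The *dual constraint qualification* requires a control $v^0$ with $(\rho_i(v^0),v_i^0)\in\operatorname{ri}G_i$ for every $i$. Here $\operatorname{ri}$ denotes the interior relative to the affine hull.

**THEOREM 3.2** ([1, Thm. 3.2]). *The primal constraint qualification implies*

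$$\infty>\inf(\mathscr P)=\max(\mathscr D)\ge-\infty,$$

*and the dual constraint qualification implies*

$$\infty\ge\min(\mathscr P)=\sup(\mathscr D)>-\infty.$$

*Under both, $\min(\mathscr P)=\max(\mathscr D)$ and this value is finite.*

*Proof.* Assume the primal qualification, so that $\alpha=\inf(\mathscr P)<\infty$. If $\alpha=-\infty$, then $\mathscr G\equiv-\infty$ by Proposition 2.5, and every $v$ attains the maximum. If $\alpha$ is finite, take

$$Z=\{f<\infty\},\qquad \varphi(s,u)=f(s,u)-\gamma(u),\qquad h(s,u)=s-\sigma(u).$$

Then $\varphi\ge\alpha$ where $h=0$. The set $Z$ is the product of the $F_i$, and the point $z^0=(\sigma(u^0),u^0)$ has $h(z^0)=0$. For any $z\in Z$, the definition of relative interior, applied in each factor, shows that

$$z'=z^0-t(z-z^0)\in Z\quad\text{for small } t>0.$$

Since $h(z')=-t\,h(z)$, condition (2.1) holds. Lemma 2.1 gives $\bar v$ with $\varphi+\bar v\cdot h\ge\alpha$ on $Z$. By (2.6), this says $\mathscr G(\bar v)\ge\alpha$. As $\mathscr G\le\alpha$ everywhere, the first assertion follows.

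Assume instead the dual qualification, so that $\delta=\sup(\mathscr D)>-\infty$. If $\delta=\infty$, then $\mathscr F\equiv\infty$, and every $u$ attains the minimum. Otherwise take

$$Z=\{g>-\infty\},\qquad \varphi(r,v)=\beta(v)-g(r,v),\qquad h(r,v)=\rho(v)-r.$$

Now $\varphi\ge-\delta$ where $h=0$, and (2.1) follows as before from $z^0=(\rho(v^0),v^0)$. Lemma 2.1 gives $\bar u$ with $\varphi+\bar u\cdot h\ge-\delta$ on $Z$. By (2.7), this says $\mathscr F(\bar u)\le\delta$. As $\mathscr F\ge\delta$ everywhere, the second assertion follows. The third combines the first two. ∎

## 4. Saddle Points and Decomposition in Time

Fix controls $\bar u,\bar v$ and put $\bar s=\sigma(\bar u)$, $\bar r=\rho(\bar v)$. At each stage $i$, including the endpoint, consider the function

$$\bar J_i(u_i,v_i)=J_i(u_i,v_i)-\bar r_i\cdot u_i-\bar s_i\cdot v_i$$

and the subproblems

$(\bar{\mathscr P}_i)$  minimize $P_i(u_i)=f_i(\bar s_i,u_i)-\bar r_i\cdot u_i$,

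$(\bar{\mathscr D}_i)$  maximize $D_i(v_i)=g_i(\bar r_i,v_i)-\bar s_i\cdot v_i$.

As usual, $(\bar u,\bar v)$ is a saddle point of a function $K$ if $K(\bar u,v)\le K(\bar u,\bar v)\le K(u,\bar v)$ for all $u,v$. The next theorem contains Theorems 4.1 and 4.3 and Corollary 4.4 of [1]. It needs no constraint qualification.

**THEOREM 4.1** (Minimaximum principle). *The following are equivalent:*

(a) *$(\bar u,\bar v)$ is a saddle point of $\mathscr J$;*

(b) *$\bar u$ solves $(\mathscr P)$, $\bar v$ solves $(\mathscr D)$, and the optimal values agree;*

(c) *for every $i$, $(\bar u_i,\bar v_i)$ is a saddle point of $\bar J_i$;*

(d) *for every $i$, $\bar u_i$ solves $(\bar{\mathscr P}_i)$, $\bar v_i$ solves $(\bar{\mathscr D}_i)$, and their optimal values agree.*

*When these hold, the value in* (b) *is finite and equals $\mathscr J(\bar u,\bar v)$.*

*Proof.* We have $\mathscr G(v)\le\mathscr J(u,v)\le\mathscr F(u)$, where the outer terms are the infimum over $u$ and the supremum over $v$ of the middle one. Hence (a) and (b) are each equivalent to $\mathscr F(\bar u)=\mathscr G(\bar v)$. The common value is then $\mathscr J(\bar u,\bar v)$, and it is finite because $\mathscr F>-\infty$ and $\mathscr G<\infty$.

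By (2.3) and (1.3), $P_i=\sup_{v_i}\bar J_i$ and $D_i=\inf_{u_i}\bar J_i$. In the same way, then, (c) and (d) are each equivalent to $P_i(\bar u_i)=D_i(\bar v_i)$ for all $i$.

Finally, (2.5) gives

$$\mathscr F(\bar u)-\mathscr G(\bar v)=\sum_i\,[P_i(\bar u_i)-D_i(\bar v_i)].$$

Each bracket is well defined and lies in $[0,\infty]$, since $P_i>-\infty$, $D_i<\infty$ and $P_i(\bar u_i)\ge D_i(\bar v_i)$. The sum therefore vanishes exactly when every bracket does. ∎

**COROLLARY 4.2** ([1, Cor. 4.2]). *Under the primal constraint qualification, $\bar u$ solves $(\mathscr P)$ if and only if* (a)–(d) *hold for some $\bar v$. Under the dual constraint qualification, $\bar v$ solves $(\mathscr D)$ if and only if they hold for some $\bar u$.*

*Proof.* Given the one solution, Theorem 3.2 supplies the partner required in (b). The converse is contained in (b). ∎
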